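# The cost of a very large barrier update in kernel-based interior-point methods for self-scaled optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the primal-dual interior-point method of Choi and Lee for linear optimization over a symmetric cone of rank $r$, and ask how many inner iterations are needed after the barrier parameter is divided by a large number $M=1/(1-\theta)$. The known bound is $\sqrt{rM}$ up to logarithmic factors. For their parameter choice, we reduce it to $\mathcal O(r\log^2M)$ by changing only the step size. On every nonpolyhedral symmetric cone of rank at least three, and for $M\ge Cr^6$, this order is optimal among all step sizes that satisfy a sufficient decrease condition. On the same cones, exact line search can need order $\sqrt{rM}$ iterations for large $M$. For a fixed linear program and starting point, suitable step sizes need only $\mathcal O(\log\log M)$ iterations.

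**MSC:** 90C51; 90C25; 65K05

**Keywords:** Euclidean Jordan algebra; self-scaled optimization problem; kernel function; barrier update parameter; line search; iteration lower bound

## 1 Introduction and preliminaries

Primal-dual interior-point methods (IPMs) treat linear, second-order cone and semidefinite optimization in one framework. This is the self-scaled optimization problem (SOP), that is, linear optimization over a symmetric cone [1, 2]. An outer iteration multiplies the barrier parameter $\mu$ by $1-\theta$, and inner iterations then bring the iterate back near the central path.

Peng *et al.* [3] and Bai *et al.* [4] showed that nonlogarithmic kernel functions improve the iteration bound for constant $\theta$. Vieira [5] carried this theory over to symmetric cones. Choi and Lee [6] used the kernel function

$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{p(t^{-q}-1)}-1}{pq},\qquad p\ge1,\ q\ge1. \tag{1}$$

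For a cone of rank $r$ they obtained the bound $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$, taking $p=\log r$, $q=1$ and a proximity threshold $\tau=\mathcal O(r)$. We call this the *standard parameter choice*.

The estimate for the $\mu$-update in [6] is explicit for every $\theta\in(0,1)$. With

$$M:=\frac1{1-\theta},$$

it bounds the number $K$ of inner iterations in one outer iteration by $\sqrt{rM}$ times logarithmic factors. The bounds in [3–5] also grow like a power of $M$. Thus, if $\mu$ is set to its final value at once, these bounds are exponential in $\log\frac1\epsilon$. Is this growth real, or is the outer loop only a device of the analysis?

In this paper, we give the following answers.

- For the standard parameter choice and $M\ge2$, an explicit step size along the same direction gives $K=\mathcal O(r\log^2M)$ (Theorem 3.1).
- On every nonpolyhedral symmetric cone with $r\ge3$, this order is optimal for $M\ge Cr^6$ among step sizes with sufficient decrease. For a start on the central path and $M\to\infty$, the worst-case coefficient of $\log^2M$ lies between $(r-2)/8$ and $r/4$ (Theorem 4.1 and Corollary 4.1).
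- On the same cones, exact line search can attain the bound $\sqrt{rM}$ for large $M$ (Theorem 4.2).
- For a fixed linear program and starting point, $\mathcal O(\log\log M)$ steps with sufficient decrease are enough (Theorem 3.2).
- For arbitrary step sizes, a weaker lower bound holds on irreducible cones and on products of Lorentz cones. It has order $\min\{r,\sqrt r\log M\}$ when $\tau=\mathcal O(r)$ and $M\ge Cr^2$ (Theorem 4.3).

These results concern the dependence on $\theta$. They do not improve the bound of [6] for constant $\theta$.

For large $M$, the search direction is close to the primal-dual affine scaling direction. Our step size follows the idea by which Monteiro *et al.* [7] obtained a bound with a squared logarithm for that direction; see de Klerk *et al.* [8] for the semidefinite case. We show in passing that the squared logarithm cannot be removed for affine scaling with the Nesterov-Todd (NT) direction. Muramatsu and Vanderbei [9] exhibited jamming of affine scaling for several other directions, on an example where the NT direction converges.

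Earlier lower bounds, such as those of Todd and Ye [10] and Allamigeon *et al.* [11], concern growth with the dimension. We know of no earlier matching bounds in $\theta$ for kernel-based methods. Our test problems have no strictly complementary solution, and they use the slow decrease of degenerate variables observed by Monteiro and Wright [12]. For recent higher-order methods aimed at such problems, see [13].

Section 2 describes the search direction. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bounds.

We use the following facts from [14]. Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Its cone of squares is $\overline\Omega$, with interior $\Omega$. We write $L(x)s=x\circ s$ and $Q_x=2L(x)^2-L(x^2)$. Real functions act on $V$ through the eigenvalues, and $\lambda_{\min}$ is the smallest eigenvalue. For invertible $x$, the map $Q_x$ preserves $\Omega$. Also, $e^{2L(x)}=Q_{\exp x}$ for all $x$.

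A Jordan frame $\{c_1,\dots,c_r\}$ determines the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $i\ne j$ and $h\in V_{ij}$, then $h^2=\frac12\|h\|^2(c_i+c_j)$. If all $V_{ij}$ with $i\neq j$ vanish, then $V=\mathbb R^r$ and the cone is polyhedral. If $V$ is simple, none of them vanishes.

Given a subspace $X\subset V$ and $\bar x,\bar s\in V$, the SOP and its dual are

$$\text{(P)}\ \ \min\{\langle\bar s,x\rangle\mid x\in(\bar x+X)\cap\overline\Omega\},\qquad \text{(D)}\ \ \min\{\langle\bar x,s\rangle\mid s\in(\bar s+X^\perp)\cap\overline\Omega\}.$$

We assume that both problems have feasible points in $\Omega$. The $\mu$-center is the strictly feasible pair with $x\circ s=\mu e$, and the $\mu$-centers form the central path.

## 2 Proximity functions and search directions

Two of our lower bounds hold for a class of kernel functions.

**Definition 2.1** A differentiable convex function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ is a *kernel function with quadratic growth* if

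$$\varphi(t):=t^2-t\psi'(t)$$

satisfies $0\le\varphi(t)\le1$ for $t\ge1$.

For such a function,

$$t-\frac1t\le\psi'(t)\le t,\qquad \frac{(t-1)^2}{2}\le\psi(t)\le\frac{t^2}{2}\qquad(t\ge1). \tag{2}$$

The class contains the logarithmic kernel function, for which $\varphi\equiv1$, and the functions $\frac{t^2-1}{2}+\frac{t^{1-q}-1}{q-1}$ with $q>1$. It also contains (1), for which

$$\varphi(t)=t^{-q}e^{p(t^{-q}-1)},\qquad \psi(t)\ge\frac{t^2-3}{2}. \tag{3}$$

Unless stated otherwise, $\psi$ is the function (1).

Let $(x,s)$ be strictly feasible, and let $w\in\Omega$ be the unique element with $Q_{w^2}x=s$. The scaled point and the proximity function are

$$v=\frac{Q_wx}{\sqrt\mu}=\frac{Q_{w^{-1}}s}{\sqrt\mu},\qquad \Psi(v)=\operatorname{tr}\psi(v).$$

Put $dx=Q_w\Delta x/\sqrt\mu$ and $ds=Q_{w^{-1}}\Delta s/\sqrt\mu$. The search direction is the unique solution of

$$\Delta x\in X,\qquad \Delta s\in X^\perp,\qquad dx+ds=-\psi'(v). \tag{4}$$

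Since $\langle dx,ds\rangle=0$, we have $\sigma:=\|\psi'(v)\|=\|dx-ds\|$.

A step size $\alpha>0$ is *feasible* if $x+\alpha\Delta x$ and $s+\alpha\Delta s$ lie in $\Omega$. The new scaled point is then denoted by $v_+$. Inner iterations take feasible steps as long as $\Psi(v)\ge\tau$, where $\tau\ge1$.

The derivative of $\Psi(v_+)$ at $\alpha=0$ is $-\sigma^2/2$. So the usual *sufficient decrease condition*, which is part of the Armijo, Goldstein and Wolfe rules, reads

$$\Psi(v_+)\le\Psi(v)-\gamma\alpha\sigma^2, \tag{5}$$

with a fixed $\gamma\in(0,\frac12)$.

**Proposition 2.1** (Sections 3.2–3.4 in [6])

(i) *For a feasible step, $v_+^2$ and $Q_{(v+\alpha dx)^{1/2}}(v+\alpha ds)$ have the same eigenvalues.*

(ii) *If $\alpha\sigma<\lambda_{\min}(v)$, then $\alpha$ is feasible and*

$$\Psi(v_+)-\Psi(v)\le-\tfrac12\alpha\sigma^2+\tfrac34\psi''\big(\lambda_{\min}(v)-\alpha\sigma\big)\alpha^2\sigma^2.$$

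(iii) *If $\Psi(v)\ge\tau$, then the default step size*

$$\bar\alpha=\Big(3+9\sigma(1+pq+q)\big(1+\tfrac1p\log3\sigma\big)^{\frac{q+1}q}\Big)^{-1}$$

*is feasible and satisfies* (5) *with $\gamma=\frac14$. Starting from $\Psi(v)\le P$, where $P\ge1$, steps that decrease $\Psi$ at least as much as $\bar\alpha$ end the inner loop within*

$$K_0(P):=\Big\lceil\Big(12+36\sqrt2\,(1+pq+q)\big(1+\tfrac1p\log(3\sqrt{2P})\big)^{\frac{q+1}q}\Big)\sqrt P\,\Big\rceil$$

*iterations.*

The bound of [6] is $K\le K_0(2M(\tau+r))$. To improve it, we follow the norm and the smallest eigenvalue of $v$ separately. Estimates of the next type are standard; compare [2].

**Lemma 2.1** *For a feasible step size $\alpha\le1$,*

$$\|v_+\|^2=(1-\alpha)\|v\|^2+\alpha\operatorname{tr}\varphi(v),\qquad \lambda_{\min}(v_+)^2\ge(1-\alpha)\lambda_{\min}(v)^2-\frac{\alpha^2\sigma^2}{4}.$$

*Proof* Let $x'=v+\alpha dx$ and $s'=v+\alpha ds$. Then

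$$x'\circ s'=(1-\alpha)v^2+\alpha\varphi(v)+\frac{\alpha^2}{4}\big((dx+ds)^2-(dx-ds)^2\big).$$

Taking traces and using Proposition 2.1(i) gives the equality.

Let $t$ be the right-hand side of the claimed inequality. Since $\varphi>0$ and $\|dx-ds\|=\sigma$, we have

$$L(x')\big(s'-t(x')^{-1}\big)=x'\circ s'-te\in\overline\Omega.$$

The map $L(x')^{-1}=\int_0^\infty Q_{\exp(-ux'/2)}\,du$ sends $\overline\Omega$ into itself. Hence $s'-t(x')^{-1}\in\overline\Omega$, and so $Q_{(x')^{1/2}}s'-te\in\overline\Omega$. Now apply Proposition 2.1(i). □

## 3 Algorithm and its complexity analysis

Let $v_0$ be the scaled point just after a $\mu$-update, and let $v_i$ be the scaled point $i$ inner iterations later. Define

$$\omega:=\frac{\|v_0\|^2}{\lambda_{\min}(v_0)^2}\ge r,\qquad \Lambda:=\max\{0,\log\lambda_{\min}(v_0)^2\}. \tag{6}$$

If the update is made at the old $\mu$-center, which we call a *central start*, then $\omega=r$ and $\Lambda=\log M$. Each outer iteration of the algorithm begins with a constant step size and finishes with the default one.

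```
Primal-dual algorithm for the SOP

Inputs: τ ≥ 1; ε > 0; θ ∈ (0,1);
        a strictly feasible pair (x,s) with Ψ(v) ≤ τ for μ = 1.
while rμ ≥ ε do
    μ := (1−θ)μ;
    compute ω and Λ from (6);  H := Λ+1;  U := λ_min(v)²;
    while Ψ(v) ≥ τ do
        solve (4) for Δx, Δs;
        if U ≥ 20H then  α := 4/(ωH+16);  U := (1−α)U;
        else             α := the default step size;
        x := x + αΔx;  s := s + αΔs;
    end
end
```

### 3.1 The scaled point after a $\mu$-update

**Lemma 3.1** *If the proximity is at most $\tau$ before the update, then $\Psi(v_0)\le\tau+\frac12\|v_0\|^2$ and*

$$\omega\le2(\tau+2r)\Big(1+\frac{\log(1+2pq\tau)}{p}\Big)^{2/q},\qquad \Lambda\le\log M+\log\Big(4+\frac{2\tau}{r}\Big).$$

*In particular, $\omega=\mathcal O(r)$ and $\Lambda\le\log M+\mathcal O(1)$ for the standard parameter choice.*

*Proof* Let $v=v_0/\sqrt M$, so that $\Psi(v)\le\tau$. The second term of (1) is decreasing, which gives the bound on $\Psi(v_0)$, as in Lemma 3.1 of [6]. At $t=\lambda_{\min}(v)$, this term is at most $\tau+\frac12\le2\tau$. Hence $t^{-q}\le1+p^{-1}\log(1+2pq\tau)$. By (3), $rt^2\le\|v\|^2\le2(\tau+2r)$. The bounds on $\omega$ and $\Lambda$ follow. □

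### 3.2 Analysis of the constant step size

**Lemma 3.2** *Let $H\ge1$, $\hat\alpha=4/(\omega H+16)$ and $U_i=(1-\hat\alpha)^i\lambda_{\min}(v_0)^2$. Suppose that $U_i\ge20H$ and $i\hat\alpha\le H-1$ for all $i<n$. Then $n$ steps of size $\hat\alpha$ are feasible and satisfy* (5) *with $\gamma=\frac14$. Moreover, for $i\le n$,*

$$\|v_i\|^2\le\omega(U_i+1),\qquad \lambda_{\min}(v_i)^2\ge U_i\Big(1-\frac{i\hat\alpha}{H}\Big)-\frac1H. \tag{7}$$

*Proof* The definition of $\hat\alpha$ gives

$$\hat\alpha\le\frac14,\qquad \hat\alpha^2\le\frac1{4\omega H},\qquad \frac{\hat\alpha\omega}{4}\le\frac{1-\hat\alpha}{H}.$$

The bounds (7) hold for $i=0$. Assume them for some $i<n$. Then $\lambda_{\min}(v_i)^2\ge(U_i-1)/H>1$. By (2), $\sigma^2\le\|v_i\|^2\le\omega(U_i+1)$. Consequently,

$$\lambda_{\min}(v_i)-\hat\alpha\sigma\ge\sqrt{\frac{U_i-1}{H}}-\frac12\sqrt{\frac{U_i+1}{H}}\ge\sqrt{19}-\frac{\sqrt{21}}2>2.$$

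For $t\ge2$, we have

$$\psi''(t)=1+\big((q+1)t^{-q-2}+pq\,t^{-2q-2}\big)e^{p(t^{-q}-1)}\le1+\Big(\frac14+\frac p{16}\Big)e^{-p/2}<\frac43.$$

By Proposition 2.1(ii), the step is feasible and decreases $\Psi$ by at least $(\frac12-\hat\alpha)\hat\alpha\sigma^2\ge\frac14\hat\alpha\sigma^2$.

Since $\operatorname{tr}\varphi(v_i)\le r\le\omega$, Lemma 2.1 gives the first bound in (7) for $i+1$. We also have

$$\frac{\hat\alpha^2\sigma^2}{4}\le\frac{\hat\alpha(1-\hat\alpha)(U_i+1)}{H}\le\frac{\hat\alpha(U_{i+1}+1)}{H}.$$

So Lemma 2.1 yields

$$\lambda_{\min}(v_{i+1})^2\ge U_{i+1}\Big(1-\frac{i\hat\alpha}H\Big)-\frac{1-\hat\alpha}{H}-\frac{\hat\alpha(U_{i+1}+1)}{H},$$

which is the second bound for $i+1$. □

### 3.3 Iteration bound

**Theorem 3.1** *Every step of the algorithm is feasible and satisfies* (5) *with $\gamma=\frac14$. In each outer iteration,*

$$K\le\frac\omega4\Lambda(\Lambda+1)+4\Lambda+K_0\big(\tau+11\omega(\Lambda+1)\big).$$

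*For the standard parameter choice and $M\ge2$, this is $\mathcal O(r\log^2M)$.*

*Proof* Let $H=\Lambda+1$, and let $n$ be the first index with $U_n<20H$. Whenever $U_i\ge1$, we have $i\hat\alpha\le\Lambda$. So Lemma 3.2 applies.

If $n=0$, Lemma 3.1 gives $\Psi(v_0)\le\tau+10\omega H$. If $n\ge1$, then $U_n\ge15H$, and hence

$$n\le\frac{\Lambda}{\hat\alpha}=\frac\omega4\Lambda H+4\Lambda.$$

Unless the inner loop has already ended, (7) gives $\lambda_{\min}(v_n)\ge1$. Then $\Psi(v_n)\le\frac12\|v_n\|^2\le11\omega H$ by (2). In both cases, Proposition 2.1(iii) bounds the number of default steps.

For the standard parameter choice, Lemma 3.1 shows that the last term is $\mathcal O(\sqrt{rH}\log r\,(1+\log H)^2)=\mathcal O(rH)$, and that $H=\mathcal O(\log M)$. □

In particular, a single outer iteration with $M=2r/\epsilon$ solves the SOP in $\mathcal O(r\log^2\frac r\epsilon)$ steps.

### 3.4 The polyhedral case

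On a fixed linear program, much longer steps are eventually possible. The proof adapts the usual argument for superlinear convergence; see [15].

**Theorem 3.2** *Let $V=\mathbb R^r$. Fix the problem, a strictly feasible starting pair, and $p,q,\tau$. Let $\mu=1/M$. As $M\to\infty$, there are feasible step sizes satisfying* (5) *with $\gamma=\frac14$ for which $K=\mathcal O(\log\log M)$. The implied constant depends on the fixed data.*

*Proof* Below, $C$ denotes constants that depend only on the fixed data, and vector operations are componentwise. Put $G=\|v\|^2$, $g=\langle x,s\rangle=\mu G$ and $\delta=g+1/G$. Consider an iterate with

$$\lambda_{\min}(v)\ge1,\qquad G\le8\omega\lambda_{\min}(v)^2. \tag{8}$$

Fix a strictly complementary optimal pair $(x^*,s^*)$, with supports $\mathcal B$ and $\mathcal N$. We have $\langle x,s^*\rangle+\langle x^*,s\rangle=g$ and $x_js_j\ge g/(8\omega)$. Hence $x_j\ge1/C$ on $\mathcal B$ and $s_j\ge1/C$ on $\mathcal N$.

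By Hoffman's error bound [16], there is an optimal pair $(x',s')$ within distance $Cg$ of $(x,s)$. Set $dx'=v(x'-x)/x$ and $ds'=v(s'-s)/s$. On $\mathcal B$, we have $ds'_j=-v_j$ and $|dx'_j|\le Cgv_j$. On $\mathcal N$, the roles are reversed. By orthogonality,

$$\|dx-dx'\|^2+\|ds-ds'\|^2=\|\varphi(v)/v-v-dx'-ds'\|^2\le C\delta^2G.$$

Since also $\sigma^2\le G$, it follows that $|dx_jds_j|\le C\delta G$. Thus, for $0\le\alpha\le1$ and all $j$,

$$\left|\frac{(v_j+\alpha dx_j)(v_j+\alpha ds_j)}{v_j^2}-(1-\alpha)\right|\le C\delta.$$

Let $\delta_0>0$ be a small constant, and suppose that $g\le\delta_0$ and $G\ge1/\delta_0$. Then $\alpha=1-\sqrt\delta$ is feasible, and it multiplies every $v_j^2$ by $\sqrt\delta(1+\mathcal O(\sqrt\delta))$. For small $\delta_0$, this gives $\frac12\sqrt G\le G_+\le G/4$ and $\lambda_{\min}(v_+)\ge1$. Condition (5) holds because $\Psi(v_+)\le G/8$, $\Psi(v)\ge(G-3r)/2\ge3G/8$ and $\sigma^2\le G$.

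We now choose the steps in three stages. First, apply Lemma 3.2 with a large constant $H$ and $n=\lfloor H/(2\hat\alpha)\rfloor$. For large $M$, (7) shows that these $\mathcal O(1)$ steps reach a point with $g\le\delta_0$, $\lambda_{\min}(v)\ge1$ and $G\le4\omega\lambda_{\min}(v)^2$.

Second, use $\alpha=1-\sqrt\delta$ as long as $G\ge1/\delta_0$. Both $g$ and $G$ decrease by a factor of at least four at each step, so the sum of all $\sqrt\delta$ is at most $4\sqrt{\delta_0}$. For small $\delta_0$, the ratio $G/\lambda_{\min}(v)^2$ therefore at most doubles, and (8) persists. While $g\ge1/G$, we have $g_+\le3g^{3/2}\le g^{5/4}$. Afterwards, $G_+\le3G^{1/2}\le G^{3/4}$. Since $g\ge1/M$ and $G\le M$, this stage has $\mathcal O(\log\log M)$ steps.

Finally, $\Psi(v)\le1/\delta_0$, so $\mathcal O(1)$ default steps end the inner loop. □

## 4 Lower bounds for the number of inner iterations

### 4.1 A family of test problems

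Let $k\ge1$ and $m:=r-2k\ge1$. Suppose that a Jordan frame satisfies $V_{2j-1,2j}\ne\{0\}$ for $j=1,\dots,k$. For $k=1$, this can be arranged on every nonpolyhedral cone with $r\ge3$.

Choose $h_j\in V_{2j-1,2j}$ with $\|h_j\|^2=2$, and put $c_*=c_{2k+1}+\dots+c_r$. The elements $c_{2j-1},h_j,c_{2j}$ span a subalgebra, which we call block $j$ and identify with the real symmetric $2\times2$ matrices. Different blocks annihilate each other and $c_*$.

Fix weights $\kappa_j>0$ with sum one. For $\xi\in\mathbb R$ and $y\in\mathbb R^k$, let $z_j=\xi\sqrt{m\kappa_j/2}$ and

$$x(\xi,y)=\sum_{j=1}^k(c_{2j-1}+z_jh_j+y_jc_{2j})+\xi c_*,$$

$$s(\xi,y)=\sum_{j=1}^k(y_jc_{2j-1}-z_jh_j+c_{2j})+\xi c_*.$$

The problem $(\mathrm T_k)$ is defined by $\bar x=x(0,0)$, $\bar s=s(0,0)$ and $X=\{x(\xi,y)-\bar x\}$. Its primal part minimizes $\sum_jy_j$ subject to $y_j\ge\frac12m\kappa_j\xi^2$ and $\xi\ge0$. We have

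$$\langle x(\xi,y)-\bar x,\ s(\xi',y')-\bar s\rangle=\Big(m-\sum_jm\kappa_j\Big)\xi\xi'=0.$$

So the pair $(x(\xi,y),s(\xi,y))$ is strictly feasible exactly when $\xi>0$ and all $D_j:=y_j-z_j^2$ are positive. We call such a pair *symmetric* and put

$$a_j=\sqrt{D_j/\mu},\qquad b=\xi/\sqrt\mu.$$

The $\mu$-center is the symmetric pair with $a_1=\dots=a_k=b=1$.

**Lemma 4.1** *At a symmetric pair, $v=\sum_ja_j(c_{2j-1}+c_{2j})+bc_*$. For any function $\psi'$ in* (4), *a feasible step leads to a symmetric pair, with*

$$b_+=b-\frac\alpha2\psi'(b),\qquad (a_j)_+^2=(1-\alpha)a_j^2+\alpha\varphi(a_j)-\frac{m\kappa_j}{2}(b-b_+)^2. \tag{9}$$

*Proof* Let $x_j,s_j$ be the components in block $j$. Then $s_j=D_jx_j^{-1}$, where the inverse is taken in the block. Hence $w^2=\sum_j\sqrt{D_j}\,x_j^{-1}+c_*$, which gives the formula for $v$.

Applying $\sqrt\mu\,Q_w$ to the last equation of (4) gives

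$$Q_{w^2}\Delta x+\Delta s=-\sum_j\mu a_j\psi'(a_j)x_j^{-1}-\sqrt\mu\,\psi'(b)c_*.$$

We look for a solution induced by a common increment $(\Delta\xi,\Delta y)$. Differentiating the identity $s_j=D_jx_j^{-1}$ shows that

$$D_jx_j^{-1}\Delta x_j\,x_j^{-1}+\Delta s_j=(\Delta y_j-2z_j\Delta z_j)x_j^{-1}.$$

So (4) is solved by

$$2\Delta\xi=-\sqrt\mu\,\psi'(b),\qquad \Delta y_j-2z_j\Delta z_j=-\mu a_j\psi'(a_j).$$

By uniqueness, this is the search direction. Now (9) follows from

$$(D_j)_+=D_j+\alpha(\Delta y_j-2z_j\Delta z_j)-\alpha^2(\Delta z_j)^2.\qquad\square$$

In the next two subsections $k=1$. We drop the block index there, and subscripts count inner iterations.

### 4.2 Step sizes with sufficient decrease

A symmetric pair with $a_0\le b_0$ has $\omega=2+mb_0^2/a_0^2$, which can be any number in $[r,\infty)$.

**Theorem 4.1** *Let $\overline\Omega$ be nonpolyhedral with $r\ge3$, and let $\psi$ be any kernel function with quadratic growth. Start the inner loop for $(\mathrm T_1)$ at a symmetric pair with $a_0\le b_0$. Suppose that $\Lambda\ge2$ and*

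$$\Lambda>\Gamma:=\log\frac{\tau\omega^4\Lambda^6}{\gamma}.$$

*Then every sequence of feasible steps satisfying* (5) *needs*

$$K\ge\Big(1-\frac1\Lambda\Big)\frac{\omega-2}{8}(\Lambda-\Gamma)^2$$

*iterations. For the logarithmic kernel function, the same bound holds without* (5).

*Proof* Put $B=e^{\Gamma/2}=\omega^2\Lambda^3\sqrt{\tau/\gamma}$. Then $b_0>B\ge72\sqrt{\tau/\gamma}$. By (2), $\Psi(v)>\tau$ whenever $b\ge B$. We may assume that $K$ is finite, so there is a first index $n\le K$ with $b_n<B$.

Consider one of the first $n$ steps. Since $\psi'(b)\ge b/2$ and $b_+>0$, we have $\alpha<4$. We claim that

$$\alpha\varphi(a)\le2b\sqrt{m/\gamma}. \tag{10}$$

This is clear if $\varphi(a)\le1$, which covers the case $a\ge1$ and the logarithmic kernel function.

Otherwise $a<1$. Put $g=-\psi'(a)\ge0$. Then $\varphi(a)\le1+g$, and $\psi(a)\le g$ by convexity. Since $\Psi(v_+)\ge0$, condition (5) gives

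$$2\gamma\alpha g^2\le\gamma\alpha\sigma^2\le\Psi(v)\le2g+\frac{mb^2}{2}.$$

Thus $(\alpha g)^2\le(\alpha g+mb^2)/\gamma$, and so $\alpha g\le1/\gamma+b\sqrt{m/\gamma}$. Since $4+1/\gamma\le b\sqrt{m/\gamma}$, the claim follows.

By (10),

$$\frac{2\alpha\varphi(a)}{mb^2}\le\eta:=\frac4{\omega^2\Lambda^3}\le\frac1{4\Lambda}.$$

Define $\rho=2a^2/(mb^2)$ and $\delta=b/b_+-1>0$. We have $(b_+/b)^2\ge1-\alpha\psi'(b)/b\ge1-\alpha$. Dividing the second equation of (9) by $mb_+^2/2$, we obtain

$$\rho_+\le\rho+\eta(1+\delta)^2-\delta^2\le\rho+2\eta-(1-2\eta)\delta^2. \tag{11}$$

Here $\rho_0=2/(\omega-2)$ and $\rho_n>0$. Moreover,

$$\sum_{i<n}\delta_i\ge\log\frac{b_0}{b_n}\ge\frac{\Lambda-\Gamma}{2}.$$

Summing (11) and using the Cauchy-Schwarz inequality gives

$$(1-2\eta)\frac{(\Lambda-\Gamma)^2}{4n}\le\frac2{\omega-2}+2n\eta.$$

If $n\ge(\omega-2)\Lambda^2/8$, the theorem holds. Otherwise $2n\eta\le1/((\omega-2)\Lambda)$, and therefore

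$$n\ge\frac{1-1/(2\Lambda)}{1+1/(2\Lambda)}\cdot\frac{\omega-2}{8}(\Lambda-\Gamma)^2.$$

The first factor is at least $1-1/\Lambda$. □

For a given problem and starting pair, let $K_{\min}$ be the least number of inner iterations attainable with the kernel function (1) and steps satisfying (5). The steps may be chosen with full knowledge of the problem.

**Corollary 4.1** *Let $\overline\Omega$ be nonpolyhedral with $r\ge3$, and fix $\gamma\in(0,\frac14]$.*

(i) *Let $p=\log r$, $q=1$ and $\tau\le\tau_0r$. There is a constant $C$, depending only on $\gamma$ and $\tau_0$, such that for $M\ge Cr^6$,*

$$C^{-1}r\log^2M\le\sup K_{\min}\le Cr\log^2M.$$

*The supremum is over all SOPs on $\overline\Omega$ and all starting pairs with proximity at most $\tau$ before the update.*

(ii) *Fix any $p,q,\tau$, and restrict the supremum to central starts. Then, as $M\to\infty$,*

$$\frac{r-2}{8}-o(1)\le\frac{\sup K_{\min}}{\log^2M}\le\frac r4+o(1).$$

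*Proof* The upper bounds follow from Theorem 3.1. For the lower bounds, apply Theorem 4.1 with a central start, so that $\omega=r$ and $\Lambda=\log M$. In (i), $\Gamma\le5\log r+6\log\Lambda+\log(\tau_0/\gamma)\le\frac67\Lambda$ if $C$ is large. In (ii), $\Gamma=o(\Lambda)$. □

By [6], the same reduction of $\mu$ through repeated halving takes $\mathcal O(\sqrt r\log r\log M)$ steps. So in the setting of (i), the outer loop saves a factor of order at least $\sqrt r\log M/\log r$ in the worst case.

The next corollary shows that the squared logarithm in the affine scaling bounds of [7, 8] is unavoidable on these cones.

**Corollary 4.2** *Apply the NT affine scaling direction, given by $dx+ds=-v$, to $(\mathrm T_1)$ from a point on the central path. With any feasible step sizes, at least $\frac{r-2}{8}\log^2\frac M3$ steps are needed to divide $\langle x,s\rangle$ by $M\ge3$.*

*Proof* Here $\psi'(t)=t$ and $\varphi\equiv0$, so (11) holds at every step with $\eta=0$. Hence $\sum_i\delta_i^2\le2/(r-2)$. If $n$ steps achieve the reduction, then $mb_n^2\le rb_0^2/M$, and so $\sum_{i<n}\delta_i\ge\frac12\log\frac M3$. The Cauchy-Schwarz inequality completes the proof. □

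### 4.3 Exact line search

Exact line search chooses a feasible $\alpha$ that minimizes $\Psi(v_+)$. By Proposition 2.1(iii), it satisfies the bound $K\le K_0(2M(\tau+r))$ of [6]. We show that the powers of both $r$ and $M$ in this bound are attained.

**Theorem 4.2** *Let $\overline\Omega$ be nonpolyhedral with $r\ge3$, and let $\psi$ be given by* (1). *Suppose that $M\ge64(1+\frac\tau{r-2})$. For $(\mathrm T_1)$ with a central start, exact line search needs*

$$K\ge\frac{\sqrt{(r-2)M}}{125}-\nu,\qquad \nu:=q\big(1+p+\log(1+pqrM)\big).$$

*Proof* Here $m=r-2$, $a_0=b_0=\sqrt M$ and $\nu\ge2$. We may assume that $\sqrt{mM}\ge125\nu$.

Let $n$ be the largest index such that $b_0,\dots,b_n\ge\sqrt M/4$. At these iterates $\Psi\ge m(b^2-3)/2>\tau$, so $K\ge n+1$. For $i\le n$, put $S_i=\sqrt{m/8}\,\psi'(b_i)$. Since $2\le b_i\le\sqrt M$, (3) gives $\frac78b_i\le\psi'(b_i)\le b_i$. Therefore

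$$S_i\ge9\nu\quad(i\le n),\qquad S_{i+1}\ge S_i/5\quad(i<n). \tag{12}$$

The proximity never exceeds its initial value, which is at most $rM/2$. So the second term of (1) is at most $rM$ at every $a_i$, and hence

$$-\frac{t\varphi'(t)}{\varphi(t)}=q(1+pt^{-q})\le\nu\qquad(t\ge a_i). \tag{13}$$

*Step 1: an identity for consecutive iterations.* For $i\le n$, define

$$d_i=\alpha_iS_i,\qquad u_i=\frac{\varphi(a_i)-a_i^2}{S_i},\qquad E_i=u_i^2+4a_i^2.$$

Note that $u_i>0$ exactly when $a_i<1$. The recurrence (9) becomes

$$b_{i+1}=b_i-\sqrt{2/m}\,d_i,\qquad a_{i+1}^2=a_i^2+u_id_i-d_i^2.$$

It follows that

$$E_i=(2d_i-u_i)^2+4a_{i+1}^2,\qquad d_i\le\sqrt{E_i}. \tag{14}$$

The function $2\psi(a_{i+1})+m\psi(b_{i+1})$ of $d_i$ decreases initially and tends to infinity at the end of the feasible interval. So its derivative vanishes at the chosen step. For $i<n$, this says

$$u_{i+1}(2d_i-u_i)=4a_{i+1}^2. \tag{15}$$

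By (14) and (15), $E_{i+1}=4a_{i+1}^2E_i/(E_i-4a_{i+1}^2)$, that is,

$$\frac1{E_i}+\frac1{E_{i+1}}=\frac1{4a_{i+1}^2}\qquad(i<n). \tag{16}$$

*Step 2: the first iteration.* Let $\beta=\alpha_0\psi'(b_0)/b_0$. Then $0<a_1^2\le M(1-\beta)$, so $b_1=\sqrt M(1-\beta/2)>\sqrt M/2$. In particular, $n\ge1$. Since $u_0<0$, (15) gives $u_1>0$, and so $a_1<1$. Since $E_0\ge4M\ge8$, (16) gives $E_1\le8$.

*Step 3: the later iterations.* We prove by induction that

$$a_i<1,\qquad E_i\le\max\Big\{400,\ \frac{4\nu}{\lfloor i/2\rfloor}\Big\}\qquad(2\le i\le n). \tag{17}$$

Let $1\le i<n$, and assume the bounds of Step 2 and (17) up to index $i$. If $a_{i+1}\ge1$, then $|u_{i+1}|\le a_{i+1}^2/S_{i+1}$. By (12), (14) and (15), this implies $\sqrt{E_i}\ge4S_{i+1}\ge36\nu$, contrary to the bound on $E_i$. Hence $a_{i+1}<1$.

It remains to consider the case $E_{i+1}>400$. Then $u_{i+1}>19.8$. By (16), $1/E_i>\frac14-\frac1{400}$, and so $u_i<2.02$. Using (12), we get

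$$\varphi(a_{i+1})\ge19.8\,S_{i+1}\ge3.9\,S_i,\qquad \varphi(a_i)\le1+2.02\,S_i\le2.1\,S_i.$$

Thus $\log(\varphi(a_{i+1})/\varphi(a_i))>\frac12$. Since $\varphi$ is decreasing, $a_{i+1}<a_i$, and (13) gives $2\log(a_i/a_{i+1})\ge1/\nu$. Subtracting two consecutive identities (16) and using $a_i<1$, we obtain

$$\frac1{E_{i+1}}-\frac1{E_{i-1}}=\frac14\Big(\frac1{a_{i+1}^2}-\frac1{a_i^2}\Big)\ge\frac14\Big(\frac{a_i^2}{a_{i+1}^2}-1\Big)\ge\frac1{4\nu}.$$

For $i+1\in\{2,3\}$, this proves (17). For $i+1\ge4$, it shows that $E_{i-1}>400$. The induction hypothesis then gives $1/E_{i-1}\ge\lfloor(i-1)/2\rfloor/(4\nu)$, and (17) follows again.

*Step 4: counting.* Since $b_1-b_{n+1}>\sqrt M/4$, (14) and (17) give

$$\sqrt{\frac{mM}{32}}\le\sum_{i=1}^nd_i\le20n+2\sum_{1\le l\le n/2}\sqrt{\frac{4\nu}{l}}\le20n+4\sqrt{2\nu n}\le22n+4\nu.$$

Since $22\sqrt{32}<125$, the theorem follows. □

For example, take $r=3$, so that $(\mathrm T_1)$ minimizes $y$ subject to $y\ge\xi^2/2$ and $\xi\ge0$. For fixed $p,q,\tau$, exact line search takes $M^{1/2+o(1)}$ iterations on this problem. The algorithm of Section 3 takes at most $(\frac34+o(1))\log^2M$.

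### 4.4 Arbitrary step sizes

Condition (5) entered Theorem 4.1 only through (10). Without it, a step can stop so close to the boundary that the term $\alpha\varphi(a)$ in (9) makes $a$ large again at the next iteration. With many blocks of different weights, each step can bring at most one new block into this position.

**Theorem 4.3** *Let $r\ge4$, and let $V$ be simple or a direct sum of simple algebras of rank two. Let $\psi$ be any kernel function with quadratic growth, and let $M>8(r+\tau)$. There is an SOP, depending on $M$, for which every sequence of feasible steps from a central start needs*

$$K\ge\min\Big\{\frac r4,\ \frac{\sqrt r}{12}\log\frac{M}{8(r+\tau)}\Big\}.$$

*Proof* Put $P_*=8(r+\tau)\ge40$ and $T=\log(M/P_*)$. Let $k$ be the integer part of the claimed bound. We show that $K>k$. For $k=0$ this holds for any problem, since $\Psi(v_0)\ge M/8>\tau$.

For $k\ge1$, use $(\mathrm T_k)$ with $\kappa_j$ proportional to $k+j$. Then $\kappa_j\ge1/(2k)$ and $m\ge r/2\ge2k$. Write $a_{j,i}$ and $b_i$ for the values after $i$ steps. Define $P_0=M$, $R_0=0$ and

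$$P_{i+1}=(1-\alpha_i)P_i,\qquad R_{i+1}=(1-\alpha_i)R_i+\frac m8\alpha_i^2\psi'(b_i)^2.$$

As long as $P_0,\dots,P_i\ge P_*$, all earlier step sizes are less than one, and (2) and (9) give $b_i^2\ge P_i$. Then $\psi'(b_i)^2\ge P_i/2$ and $\Psi(v_i)\ge b_i^2/8>\tau$. So, if $K$ is finite, there is a first index $n\le K$ with $P_n<P_*$. Suppose that $n\le k$.

Call block $j$ *intact at time $i$* if $a_{j,0},\dots,a_{j,i}\ge1$. If block $j$ is intact at time $i-1$ and $\alpha_0,\dots,\alpha_{i-1}<1$, then induction in (9) gives

$$0\le a_{j,i}^2-(P_i-\kappa_jR_i)\le1. \tag{18}$$

Suppose that two blocks $j\ne l$ cease to be intact at the same time $i<n$. Then $|P_i-\kappa_jR_i|<1$ and $|P_i-\kappa_lR_i|<1$. Eliminating $R_i$ gives

$$P_i<\frac{\kappa_j+\kappa_l}{|\kappa_j-\kappa_l|}<4k<P_*,$$

a contradiction. Hence some block $j$ is intact at time $n-1$.

Next we show that $P_n\ge1$. Otherwise the last step size $\alpha=\alpha_{n-1}$ exceeds $39/40$. Since $1\le a_{j,n-1}^2\le P_{n-1}+1$, we have

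$$(1-\alpha)a_{j,n-1}^2+\alpha\varphi(a_{j,n-1})\le1+\max\{P_n,0\}<2.$$

The term subtracted in (9) is at least $\alpha^2P_{n-1}/16>2$, which contradicts feasibility.

Thus $P_n\ge1$, and (18) also holds for $i=n$. It gives $\kappa_jR_n<P_n+1\le2P_n$. For $0<\alpha<1$ and $t=-\log(1-\alpha)$, we have $\alpha^2/(1-\alpha)=4\sinh^2(t/2)\ge t^2$. By the Cauchy-Schwarz inequality,

$$4k>\frac{R_n}{P_n}=\frac m8\sum_{i<n}\frac{\alpha_i^2\psi'(b_i)^2}{P_{i+1}}\ge\frac m{16}\sum_{i<n}\frac{\alpha_i^2}{1-\alpha_i}\ge\frac{mT^2}{16n}\ge\frac{rT^2}{32k}.$$

This contradicts $k\le\sqrt r\,T/12$. Therefore $K\ge n>k$. □

For the kernel function (1) with unrestricted step sizes, a gap remains between Theorems 3.1 and 4.3. We have not determined the optimal order in that case.
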